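# The Minimax Regret of Crowdsourcing with Strategic Workers Paid a Fixed Charge per Task

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bandit algorithms for crowdsourcing treat a worker's accuracy as an unknown constant, although a worker paid by the task chooses how carefully to work. We study budget-limited, arm-limited bandits whose arms are risk-neutral workers with private abilities and private effort costs. Effort costs at most a known fraction $\kappa<1$ of the charge per task. The task master can verify answers, but can reward them only with further assignments. We measure regret against the optimal knapsack allocation with known abilities and full effort. If there are $K$ workers and the budget buys at most $N$ evaluations, we show that the minimax regret is $(1+o(1))\rho(\kappa)N$, where

$$\frac1{\rho(\kappa)}=\sum_{n\ge0}\ \prod_{i=1}^n\frac{1-(1-\kappa)^i}{i\kappa}.$$

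This holds when $\kappa$ is bounded away from one, $\kappa N/(K\log^2N)\to\infty$, and the workers' task limits are either absent or small compared with $N$. For other limits, our bounds match asymptotically within a factor of two. The upper bound holds in every equilibrium, even if workers observe and talk to each other, provided they make no side payments. The constant $\rho(\kappa)$ behaves like $\sqrt{\kappa/\pi}$ near zero and tends to $1/e$ at one.

## KEYWORDS

Multi-Armed Bandits; Crowdsourcing Systems; Strategic Workers; Bounded Knapsack Problem.

## 1 INTRODUCTION

Crowdsourcing platforms commonly pay a fixed price for each task. A task master who is dissatisfied with a worker then has one remedy, which is to give her less work. Rangi and Franceschetti [18] built their *Limited-information Crowdsourcing Systems* (LCS) around this remedy. Each worker posts a charge and a task limit, and the task master spends a budget $B$ sequentially while learning who is good. They model the problem as an arm-limited, budget-limited Multi-Armed Bandit (MAB) and give an $O(\log B)$ regret bound for the B-KUBE algorithm.

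The motivation for LCS is the worker who passes an entrance test and then stops trying. It is argued in [18] that continuous monitoring and competition give such a worker a reason to perform well. The regret analysis, however, holds each worker's accuracy fixed. This leaves open the question behind the model: how much of the workers' ability can be obtained through task assignment alone?

We answer this question in the minimax sense. Suppose that workers maximize expected earnings net of effort, and that effort costs at most a known fraction $\kappa$ of the charge. Under the conditions in the abstract, the smallest regret that can be guaranteed is asymptotically $\rho(\kappa)$ per affordable evaluation. For example, $\rho(0.1)\approx0.150$ and $\rho(0.5)\approx0.285$, on a scale where a correct label is worth one and a guess is worth zero.

For arbitrary charges, limits and $\kappa<1$, our policy has regret $O(\sqrt\kappa N+\sqrt{KN}\log N)$ in every equilibrium. With equal charges, no limits and $2\le K\le N$, this is optimal up to the logarithm. Thus incentives become more expensive than learning once $\kappa$ exceeds roughly $K/N$.

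The policy draws a random ladder of quality standards. A worker who falls one rung loses a fraction of her work slightly larger than $\kappa$, which outweighs anything she could save by shirking. The random placement of the rungs makes the expected loss the same at all abilities above $\rho(\kappa)$. The matching lower bound constructs a distribution of convex effort costs on which no policy does better.

Section 2 states the model and Section 3 reviews earlier work. Section 4 presents the policy and its guarantee, and Section 5 proves the lower bound. Section 6 compares the policy with standard bandit algorithms and reduces the number of answers that must be verified. Section 7 concludes.

## 2 PROBLEM FORMULATION

A task master has budget $B$ and a supply of binary labeling tasks. Worker $k\in[K]$ charges $c_k>0$ per evaluation and performs at most $M_k$ evaluations. Without loss of generality $c_kM_k\le B$. We say that limits are *absent* if $M_k=\lfloor B/c_k\rfloor$ for all $k$. An integer vector $x$ is *feasible* if

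$$\sum_kc_kx_k\le B,\qquad 0\le x_k\le M_k\quad\forall k\in[K].$$

Let $N$ be the maximum of $\sum_kx_k$ over feasible vectors, and assume $N\ge2$. Let $N_0$ be the same maximum over feasible vectors with every $x_k\in\{0,M_k\}$. The value $N$ is attained by hiring the cheapest workers first, at most one of them partially. Hence

$$N\ \ge\ N_0\ \ge\ \max\Big\{N-\max_kM_k,\ \max_kM_k\Big\}\ \ge\ N/2. \tag{1}$$

In particular, $N_0/N\to1$ if limits are absent or $\max_kM_k=o(N)$.

**Workers.** Fix $\kappa\in[0,1)$. An *effort* is a pair $(q,h)\in[0,1]\times[0,\kappa]$. It costs worker $k$ the amount $hc_k$. Conditionally on the entire past, it produces a correct label with probability $(1+q)/2$. The *quality* $q$ is the value contribution of [18] under majority voting. The *score* of an evaluation is $+1$ if the label is correct and $-1$ otherwise, so its mean is $q$.

The *type* of a worker is a finite nonempty set of efforts, from which she chooses afresh for each task. Her *ability* $v_k$ is the largest quality in this set, and *full effort* means a fixed effort of that quality. A worker with only one effort is *honest*.

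**The game.** The task master commits to a policy, which may depend on $B$, $\kappa$, the charges and the limits. The policy assigns tasks sequentially, observes their scores, and may randomize, make announcements or stop. It pays $c_k$ for every evaluation by worker $k$, and its final allocation must be feasible.

The types are drawn from a finitely supported prior that the task master does not know. The prior may be correlated, or concentrated on one profile. Each worker knows her type and sees the announcements and her own scores. She may also see any part of the past assignments, qualities and scores, and exchange messages with other workers. Our results hold for every such information structure.

There are no side payments. Worker $k$ maximizes the expected sum of $c_k(1-h)$ over her evaluations. *Equilibrium* means Bayes–Nash equilibrium. Announcements and messages range over finite sets, so that equilibria exist.

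**Regret.** As in [18], the benchmark is the value of the Bounded Knapsack Problem,

$$v^*(B)=\max_{x\text{ feasible}}\sum_kx_kv_k .$$

The regret $R$ is $\mathbb E[v^*(B)]$ minus the expected sum of the qualities of all evaluations performed. The minimax regret is

$$R^*=\inf_{\text{policies}}\ \sup_{\text{priors}}\ \sup_{\text{equilibria}}R .$$

We define $\rho$ on $(0,1]$ by the series in the abstract and set $\rho(0)=0$. Logarithms are natural, and the constants hidden in our $O(\cdot)$ bounds are absolute.

## 3 RELATED WORK

Tran-Thanh et al. [20] introduced bandits with both a budget and arm limits for crowdsourcing, and obtained regret $O(B^{2/3})$. The instance-dependent logarithmic bound is from [18]. Both analyses assume honest workers.

The closest works are on strategic arms. In the model of Braverman et al. [4], arms may keep part of their rewards. They show that adversarial no-regret algorithms admit collusive approximate equilibria with negligible revenue, and they give a mechanism that earns the second-largest mean. Ben Yahmed et al. [2] also compete with the second-largest mean. Esmaeili, Shin and Slivkins [8] study arms that value being selected and pay for effort, as ours do. Their arms cannot observe each other. They obtain the top performance level when it is publicly known and shared by at least two arms, and the second-best level when it is private.

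Second-best guarantees are stronger than ours when the best worker has a close competitor with spare capacity. They give nothing when she has none, and their worst-case regret against $v^*(B)$ is the trivial bound $N$. We determine the best worst-case guarantee against $v^*(B)$, and we allow unequal charges, task limits and mutual observation.

Ghosh and Hummel [11] study arms that choose their quality once. Feng, Parkes and Xu [9] study arms with a manipulation budget. Another line of work makes payments depend on performance [5, 6, 12, 15]. Within it, Collina, Gupta and Roth [7] select among long-lived agents and, in non-responsive equilibria, compete with a guaranteed contract for the best agent. Under a fixed charge, a guaranteed contract induces no costly effort.

Several of our ingredients are classical. Dismissal as an incentive underlies efficiency wages [19], and statistical tests of cumulative performance go back to review strategies [17]. Randomly shifted geometric scales are common in online algorithms [13]. Bergemann and Schlag [3] showed that a seller facing one buyer of unknown value in $[0,1]$ has minimax regret $1/e$. Our ladder reduces to their random price at the endpoint $\kappa=1$. Our lower bound sums adjacent incentive constraints, in the tradition of Myerson [16]. What is added here is the optimal ladder for $\kappa<1$, the cost functions that certify its optimality, and its implementation in every equilibrium of the noisy, budgeted game.

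## 4 WORKERS' SELECTION

The policy has two parameters, $\lambda\in(\kappa,1)$ and $\delta\in(0,\sqrt\lambda]$. In this section we write $\theta=1-\lambda$ and $\rho=\rho(\lambda)$. The standards are placed using the function

$$Q(z)=\rho\sum_{n\ge0}a_nz^n,\qquad a_n=\prod_{i=1}^n\frac{1-\theta^i}{i\lambda}.$$

**Lemma 4.1.** *The function $Q$ is increasing and convex on $[0,1]$, with $Q(0)=\rho$ and $Q(1)=1$. It satisfies*

$$\frac1\lambda\int_{\theta z}^zQ(y)\,dy=Q(z)-\rho,\qquad \lambda Q'(z)=Q(z)-\theta Q(\theta z), \tag{2}$$

*and $\lambda Q'(1)\le\lambda+2\rho$. Moreover, $\rho(\lambda)/\sqrt\lambda$ extends to a positive continuous function on $[0,1]$, equal to $1/\sqrt\pi$ at zero and $1/e$ at one.*

The second identity in (2) is a pantograph equation [14].

*Proof.* Since $0<a_n\le\lambda^{-n}/n!$, the series is entire, $Q$ is increasing and convex on $[0,1]$, and $\rho(\cdot)$ is continuous on $(0,1]$. At $\lambda=1$ we have $a_n=1/n!$. Termwise integration gives the first identity in (2), and differentiation gives the second.

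By (2) and convexity, $1-\rho\le(1+Q(\theta))/2$. Hence $\lambda Q'(1)=1-Q(\theta)+\lambda Q(\theta)\le2\rho+\lambda$.

For the limit at zero, write the $i$th factor of $a_n$ as $f_i=\frac1i\sum_{l=0}^{i-1}\theta^l$. The AM–GM inequality gives $f_i\ge\theta^{(i-1)/2}$. From $\theta^l+\theta^{i-l}\le1+\theta^i$ we get

$$if_i\le1+(i-1)(1+\theta^i)/2=i-i(i-1)\lambda f_i/2 .$$

Therefore

$$\theta^{n(n-1)/4}\le a_n\le\prod_{i=0}^{n-1}\frac1{1+\lambda i/2}\le\frac1{1+\lambda n(n-1)/4}.$$

Take $n=\lfloor u/\sqrt\lambda\rfloor$ and let $\lambda\to0$. The first two bounds give $a_n\to e^{-u^2/4}$, and the last is at most $1/(1+(u-2)_+^2/4)$. By dominated convergence, $\sqrt\lambda\sum_na_n\to\int_0^\infty e^{-u^2/4}du=\sqrt\pi$. □

Algorithm 1 constructs the ladder, and Algorithm 2 uses it to assign tasks. The latter does its accounting in *slots*, which may be fractional. A slot of worker $k$ uses one unit of her limit and $c_k$ units of budget, but on rung $j$ it provides only $r_j\le1$ paid evaluations. The actual allocation is therefore feasible. Set

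$$L=6\log N,\qquad\beta(t)=2+\min\{\sqrt{Lt},\,L/\delta\}.$$

---

**Algorithm 1** Random ladder

1. Draw $\xi$ uniformly from $(\theta,1]$.
2. For each $i\ge0$, form a candidate with *rate* $\theta^i$ and *standard* $\delta\lfloor Q(\xi\theta^i)/\delta\rfloor$.
3. Discard candidates with standard zero. Among candidates with equal standards, keep the one with the largest rate.
4. Return the remaining rungs $(r_j,s_j)$, $j=1,\dots,J$, in decreasing order of rate.

---

**Algorithm 2** Ladder policy

1. Run Algorithm 1 and announce the ladder. Set $b=B$ and $m_k=M_k$ for all $k$.
2. For each pair $(k,j)$, in decreasing order of $r_js_j/c_k$, run a *burst*:
   - Announce $j$ and $T=\lfloor r_j\min\{m_k,b/c_k\}\rfloor$ to worker $k$.
   - Assign her up to $T$ consecutive tasks, with scores $Y_1,Y_2,\dots$. End the burst early if the *shortfall* $F_t=ts_j-\sum_{i\le t}Y_i$ exceeds $\beta(t)$.
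   - Let $t_{k,j}$ be the number of tasks performed. Subtract $t_{k,j}/r_j$ from $m_k$ and $c_kt_{k,j}/r_j$ from $b$.

---

By construction,

$$J\le1/\delta,\qquad r_{j+1}\le\theta r_j,\qquad s_{j+1}\le s_j-\delta,\qquad 0\le Q(\xi r_j)-s_j<\delta. \tag{3}$$

The *target rung* $j_k$ of worker $k$ is the first $j$ with $s_j\le v_k-2\delta$. A slot on this rung has value $y_k=r_{j_k}s_{j_k}$. If there is no such rung, set $y_k=0$.

**Lemma 4.2.** *For every type profile, $\mathbb E_\xi[y_k]\ge v_k-\rho-3\delta$.*

*Proof.* The claim is trivial if $v_k-2\delta\le\rho$. Otherwise $v_k-2\delta=Q(z)$ for some $z\in(0,1]$. Exactly one index $i=i(\xi)\ge0$ satisfies $\xi\theta^i\in(\theta z,z]$. Its candidate has standard at most $v_k-2\delta$, so $y_k\ge\theta^i(Q(\xi\theta^i)-\delta)$. Substituting $y=\xi\theta^i$ separately for each value of $i$ gives

$$\mathbb E_\xi\big[\theta^{i(\xi)}Q(\xi\theta^{i(\xi)})\big]=\frac1\lambda\int_{\theta z}^zQ(y)\,dy=v_k-2\delta-\rho .\qquad\square$$

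We next show that little is lost through workers falling below their target rungs. Let $u_k$ be the value of $\min\{m_k,b/c_k\}$ just after the burst $(k,j_k)$. The later bursts of worker $k$ use at most $u_k$ slots in total. Define her *loss* by

$$\ell_k=u_ky_k-\sum_{j>j_k}t_{k,j}s_j\ \ge0 .$$

Set $u_k=\ell_k=0$ if she has no target rung.

There are two difficulties. First, other workers might punish a worker who performs well. Bursts prevent this, because she can exhaust her available slots before anyone else is served. Second, we cannot simply compare her strategy with constant full effort, which may be far more expensive than necessary. We instead use a deviation that simulates her equilibrium strategy and repairs it only when she falls behind.

**Lemma 4.3.** *In every equilibrium,*

$$\mathbb E[\ell_k]\le\Gamma\Big(2+\frac{\kappa(L/\delta+4)}\delta\Big),\qquad\text{where }\ \Gamma=\frac{2\lambda+2\rho+\delta}{\lambda-\kappa}.$$

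*Proof.* All quantities below are taken to be zero when there is no target rung. Write $(r,s)$ for the target rung, $T$ for the announced length of its burst, $\tau=t_{k,j_k}$, and $w=\sum_{j>j_k}t_{k,j}$. Payoffs are in units of $c_k$.

*Step 1: lost value implies lost earnings.* Let $(r',s')$ be a lower rung. By (3), $r-r'\ge\lambda r$ and $s-s'\le Q'(1)(r-r')+\delta$. Thus

$$rs-r's'=(r-r')s'+r(s-s')\le(r-r')\big(1+Q'(1)+\delta/\lambda\big),$$

$$(1-\kappa)r-r'\ge(r-r')(1-\kappa/\lambda).$$

Lemma 4.1 now gives $rs-r's'\le\Gamma((1-\kappa)r-r')$. This also holds for $(r',s')=(0,0)$, which represents an unused slot. Sum over the $u_k$ slots and use $ru_k\le T-\tau+1$ to obtain

$$\ell_k\le\Gamma\big((1-\kappa)(T-\tau)-w+1\big). \tag{4}$$

*Step 2: the deviation.* The worker follows her equilibrium strategy until the target burst begins. She then generates a *virtual* burst alongside the real one. At step $t$ she draws a virtual effort, of quality $\tilde q_t$, from the equilibrium conditional law of her next effort. The conditioning is on her information at the start of the burst and on the virtual efforts and scores so far. There are two cases.

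- If the real shortfall satisfies $F_{t-1}>0$ and $\tilde q_t<v_k-\delta$, she uses full effort. We call this a *repair*. She obtains the virtual score $\tilde Y_t$ from the real score $Y_t$ by changing $+1$ to $-1$ with probability $1-(1+\tilde q_t)/(1+v_k)$.
- Otherwise she uses the virtual effort and sets $\tilde Y_t=Y_t$.

The virtual burst ends by the rule of Algorithm 2, applied to the virtual shortfall $\tilde F_t$. After that she always uses full effort. For the analysis, extend the real sequence to $T$ steps even if the real test ends it earlier.

In both cases $\tilde Y_t$ has conditional mean $\tilde q_t$. Hence the virtual burst has the same law as the equilibrium burst.

*Step 3: there are few repairs.* During the virtual burst, the difference $\tilde F_t-F_t=\sum_{i\le t}(Y_i-\tilde Y_i)$ is nondecreasing and changes only at repairs. Just before a repair, $F_{t-1}>0$ and $\tilde F_{t-1}\le L/\delta+2$. The difference therefore never exceeds $L/\delta+4$. Each repair increases it by $v_k-\tilde q_t>\delta$ in conditional expectation. So the number $Z$ of repairs satisfies

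$$\mathbb E[Z]\le(L/\delta+4)/\delta .$$

*Step 4: the real test is passed.* Let $q_i$ be the real qualities. By the Azuma–Hoeffding inequality, the sum of $q_i-Y_i$ over a fixed interval of $n$ steps exceeds $\sqrt{Ln}$ with probability at most $e^{-L/2}=N^{-3}$. Since $T\le N$, with probability at least $1-1/N$ this happens for no interval.

On this event, suppose $F_t>0$, and let $t_0<t$ be the last time with $F_{t_0}\le0$. Then $F_{t_0+1}\le2$. Each of the following $n=t-t_0-1$ steps starts with a positive shortfall, so it has quality at least $v_k-\delta\ge s+\delta$. Thus

$$F_t\le2+\sqrt{Ln}-\delta n\le\beta(t),$$

and the real burst lasts all $T$ steps.

*Step 5: comparison of payoffs.* Let $U$ be her expected equilibrium payoff from the target burst. From the start of that burst onward, equilibrium play earns at most $U+\mathbb E[w]$.

Under the deviation, each repair costs at most $\kappa$ more than the virtual effort. Each step after the virtual burst earns at least $1-\kappa$. The exceptional event of Step 4 costs at most $N\cdot(1/N)=1$, and later payoffs are nonnegative. The deviation therefore earns at least

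$$U-\kappa\,\mathbb E[Z]+(1-\kappa)\,\mathbb E[T-\tau]-1 .$$

As it is not profitable, $\mathbb E[(1-\kappa)(T-\tau)-w]\le\kappa\mathbb E[Z]+1$. Combining this with (4) and Step 3 proves the lemma. □

**Lemma 4.4.** *For every play of the game and every feasible $x$,*

$$\sum_{k,j}t_{k,j}s_j+\sum_k\ell_k\ \ge\ \sum_kx_ky_k .$$

*Proof.* The left side is the total value of the following collection of slots. Worker $k$ contributes $t_{k,j}/r_j$ slots of value $r_js_j$ for each $j\le j_k$, and $u_k$ slots of value $y_k$. A worker without a target rung contributes all the slots she used. Every slot of worker $k$ has value at least $y_k$.

If $u_k=m_k$ just after her target burst, worker $k$ contributes $M_k$ slots. If this holds for every worker with a target rung, we are done. Otherwise let $k_0$ be the first worker, in the order of target bursts, for which it fails. Then $u_{k_0}=b/c_{k_0}$. Put $\gamma=y_{k_0}/c_{k_0}$, and call a slot *efficient* if its ratio of value to cost is at least $\gamma$.

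The slots used up to the end of the burst $(k_0,j_{k_0})$, together with the $u_{k_0}$ further slots, are efficient and cost exactly $B$. Any of them missing from the collection were used below the target rung by a worker $k$ whose target burst came earlier. For each such $k$ they number at most $u_k$, and her $u_k$ slots in the collection are efficient. So the efficient slots in the collection cost at least $B$.

Every worker with $y_k/c_k>\gamma$ contributes $M_k$ slots. The value of the collection is therefore at least

$$\gamma B+\sum_kM_k(y_k-\gamma c_k)_+\ \ge\ \sum_kx_ky_k .\qquad\square$$

**Lemma 4.5.** *Let $F_{k,j}$ be the final shortfall of burst $(k,j)$. For any strategies,*

$$\sum_j\mathbb E[F_{k,j}]\le\mathbb E[\ell_k]+O\Big(\frac L\delta\log\frac e\delta\Big).$$

*Proof.* Condition on the types and the ladder. The shortfall rises by at most two in a step, so

$$F_{k,j}\le4+\min\{\sqrt{Lt_{k,j}},\,L/\delta\}.$$

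First consider rungs with $\Delta=s_j-v_k\ge\delta$. Optional stopping gives $\mathbb E[F_{k,j}]\ge\Delta\mathbb E[t_{k,j}]$. Together with $\sqrt{Lt}\le\Delta t/2+L/(2\Delta)$, this yields $\mathbb E[F_{k,j}]\le8+L/\Delta$.

Next consider rungs $j>j_k$, and put $\Delta=s_{j_k}-s_j$. Here $F_{k,j}\le4+L/(4\Delta)+\Delta t_{k,j}$. The terms $\Delta t_{k,j}$ sum to at most $\ell_k$, because $\sum_{j>j_k}t_{k,j}\le r_{j_k}u_k$.

In each of these two groups, the $i$th smallest $\Delta$ is at least $i\delta$, and there are at most $1/\delta$ rungs. At most four rungs remain, and each contributes at most $4+L/\delta$. Summing proves the claim. □

**Theorem 4.6.** *Let $0\le\kappa<\lambda<1$ and $0<\delta\le\sqrt\lambda$. For every prior, every equilibrium of the ladder policy satisfies*

$$R\le(\rho(\lambda)+3\delta)N+O\left(K\log N\left[\frac1\delta\log\frac e\delta+\frac{\sqrt\lambda}{\lambda-\kappa}\Big(1+\frac\kappa{\delta^2}\Big)\right]\right).$$

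*Proof.* The expected total quality equals the expected total score, which is $\mathbb E\sum_{k,j}(t_{k,j}s_j-F_{k,j})$. Apply Lemma 4.4 to a vector $x^*$ attaining $v^*(B)$. This vector depends only on the types, and $\sum_kx_k^*\le N$. By Lemma 4.2,

$$R\le(\rho+3\delta)N+\sum_k\mathbb E[\ell_k]+\sum_{k,j}\mathbb E[F_{k,j}].$$

Now apply Lemmas 4.3 and 4.5, noting that $\Gamma=O(\sqrt\lambda/(\lambda-\kappa))$ by Lemma 4.1. □

**Corollary 4.7.** *The parameters can be chosen to give either of the following guarantees, for every prior and every equilibrium.*

*(a) $R=O(\sqrt\kappa N+\sqrt{KN}\log N)$.*

*(b) $R\le(1+o(1))\rho(\kappa)N$, along any sequence of systems in which $\kappa$ is bounded away from one and $\kappa N/(K\log^2N)\to\infty$.*

*Proof.* For (a), take $\lambda=2\max\{\kappa,K\log^2N/N\}$. If $\lambda\ge1$, the trivial bound $R\le N$ suffices. Otherwise take $\delta=\sqrt\lambda$. Theorem 4.6 gives $R=O(\sqrt\lambda N+K\log^2N/\sqrt\lambda)=O(\sqrt\lambda N)$.

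For (b), put $\eta=(K\log^2N/(\kappa N))^{1/4}$, which tends to zero. Take $\lambda=(1+\eta)\kappa$ and $\delta=\eta\sqrt\kappa$. Then $\log(e/\delta)=O(\log N)$, and

$$R\le\rho(\lambda)N+O\Big(\eta\sqrt\kappa N+\frac{K\log^2N}{\eta^3\sqrt\kappa}\Big)=\rho(\lambda)N+O(\eta\sqrt\kappa N).$$

By Lemma 4.1, $\sqrt\kappa=O(\rho(\kappa))$ and $\rho(\lambda)/\rho(\kappa)\to1$. □

## 5 VALUE CONTRIBUTIONS OF STRATEGIC WORKERS

We now bound the value that any policy can obtain. The obstacle is imitation. A worker can copy a slightly less able worker at a lower cost, so each increase in ability must be rewarded with more work. These rewards accumulate, and they must all fit under the limit $M_k$.

**Theorem 5.1.** *Let $\kappa\in(0,1)$ and $\varepsilon>0$. There is a prior with independent types under which every policy, in every equilibrium, has*

$$R\ge(\rho(\kappa)-\varepsilon)N_0 .$$

*For each type in this prior, cost is a nondecreasing convex function of quality. The bound holds even if the task master knows the prior, observes qualities without noise, and receives messages from the workers.*

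*Proof.* Use $Q$, $\theta$ and $\rho$ from Section 4 with $\lambda=\kappa$.

*Step 1: the abilities.* For bounded measurable $\varphi$ on $[0,1]$, let $(\Phi\varphi)(z)=\frac1\kappa\int_{\theta z}^z\varphi$. Then $(\Phi^n1)(z)=a_nz^n$, so

$$\int\varphi\,dP=\rho\sum_{n\ge0}(\Phi^n\varphi)(1)$$

defines a probability measure $P$ on $[0,1]$. It satisfies

$$\int\varphi\,dP=\rho\,\varphi(1)+\int\Phi\varphi\,dP. \tag{5}$$

Let $G(z)=P([z,1])$ for $z\le1$, and $G(z)=0$ for $z>1$. By (5) and Fubini's theorem, $P$ consists of an atom $\rho$ at one and a density

$$g(z)=\frac{G(z)-G(z/\theta)}\kappa . \tag{6}$$

This density is positive almost everywhere, since for $n\ge1$ the $n$th term defining $P$ has positive density on $(\theta^n,1)$.

For $\varphi(z)=zQ'(z)$, integration by parts and (2) give $\Phi\varphi=\varphi-Q+\rho$. Substituting into (5),

$$\int Q\,dP=\rho Q'(1)+\rho. \tag{7}$$

A worker of index $z$ will have ability $Q(z)$. We show that she delivers on average at most $\rho Q'(1)$ per unit of her limit.

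*Step 2: the costs.* For $0\le y\le z\le1$, define

$$H(z,y)=\int_{\theta z}^{\max\{y,\theta z\}}Q'(t)\big(G(z)-G(t/\theta)\big)\,dt,\qquad\Lambda(z)=\frac{H(z,z)}\kappa .$$

For $z>0$ we have $\Lambda(z)>0$. Index $z$ will produce quality $Q(y)$ at cost $H(z,y)/\Lambda(z)\in[0,\kappa]$. As a function of quality, this cost has slope $(G(z)-G(y/\theta))_+/\Lambda(z)$, so it is nondecreasing and convex.

Let $W(z,y)=\Lambda(z)-H(z,y)$, which is $\Lambda(z)$ times the payoff per evaluation in units of the charge. All these functions are Lipschitz. For almost every $z$,

$$\partial_zH(z,y)=-g(z)\big(Q(y)-Q(\theta z)\big)_+ ,$$

and, by (6) and (2),

$$\kappa\Lambda'(z)=\kappa g(z)Q'(z)-g(z)\big(Q(z)-Q(\theta z)\big)=\kappa g(z)Q(\theta z).$$

Consequently $\Lambda$ is increasing, and

$$\partial_zW(z,y)=g(z)\max\{Q(y),Q(\theta z)\}\ge g(z)Q(y). \tag{8}$$

At $z=1$ we have $H(1,y)=\rho(Q(y)-Q(\theta))_+$. Hence

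$$W(1,y)+\rho Q(y)\le\Lambda(1)+\rho Q(\theta)=\rho\,\frac{1-\theta Q(\theta)}\kappa=\rho Q'(1). \tag{9}$$

*Step 3: a finite prior.* Fix a large integer $d$ and put $z_i=i/d$. Type $i\in\{0,\dots,d\}$ has probability $p_i=P([z_i,z_{i+1}))>0$, so that $p_d=\rho$. Its efforts are $(0,0)$ and

$$\big(Q(z_l),\ H(z_i,z_l)/\Lambda(z_i)\big),\qquad1\le l\le i .$$

For $i\ge1$, set $W_i(Q(z_l))=W(z_i,z_l)$ and $W_i(0)=\Lambda(z_i)$. By (8), (9) and the monotonicity of $\Lambda$,

$$W_{i+1}(q)\ge W_i(q)+p_iq\quad(1\le i<d),\qquad W_d(q)+p_dq\le\rho Q'(1), \tag{10}$$

for every quality $q$ available to type $i$ and type $d$, respectively.

Choose a set $S$ of workers with $\sum_{k\in S}c_kM_k\le B$ and $\sum_{k\in S}M_k=N_0$. Give them independent types with law $(p_i)$, and give all other workers type $0$. Then $v^*(B)=\sum_{k\in S}M_kv_k$.

*Step 4: imitation.* Fix an equilibrium and a worker $k\in S$. Let $\mu_i(q)$ be her expected number of evaluations of quality $q$, given that her type is $i$. Put

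$$U_i=\sum_qW_i(q)\mu_i(q),\qquad V_i=\sum_qq\,\mu_i(q).$$

Type $i+1$ can copy the qualities and messages of type $i$. Types are independent and costs are unobserved, so doing this produces the counts $\mu_i$. Since it is not profitable, (10) gives

$$U_{i+1}\ge\sum_qW_{i+1}(q)\mu_i(q)\ge U_i+p_iV_i .$$

Sum over $1\le i<d$, and use $U_1\ge0$, $V_0=0$ and $\sum_q\mu_d(q)\le M_k$. This yields

$$\sum_{i=0}^dp_iV_i\le U_d+p_dV_d\le\rho Q'(1)M_k .$$

Her expected ability is $\sum_{i\ge1}p_iQ(z_i)$, which tends to $\rho Q'(1)+\rho$ as $d\to\infty$ by (7). Taking $d$ large and summing over $k\in S$ completes the proof. □

Theorem 5.1 and Corollary 4.7 together give the main result.

**Theorem 5.2.** *For all charges, limits, budgets and $\kappa\in[0,1)$,*

$$\rho(\kappa)N_0\ \le\ R^*\ \le\ O\big(\sqrt\kappa N+\sqrt{KN}\log N\big).$$

*Along any sequence of systems in which $\kappa$ is bounded away from one, $\kappa N/(K\log^2N)\to\infty$ and $N_0/N\to1$,*

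$$R^*=(1+o(1))\,\rho(\kappa)\,N .$$

Without the condition $N_0/N\to1$, inequality (1) still determines $R^*$ within a factor $2+o(1)$.

Auer et al. [1] proved that for $2\le K\le N$, every bandit algorithm has regret $\Omega(\sqrt{KN})$ over $N$ rounds on some $K$ Bernoulli arms with means at least $1/2$. Such arms are honest workers. Thus, for $2\le K\le N$ with equal charges and no limits, $R^*$ equals $\sqrt\kappa N+\sqrt{KN}$ up to a factor $O(\log N)$.

## 6 PERFORMANCE EVALUATION

Our evaluation is analytical. We first examine what happens to algorithms designed for honest workers, and then consider limited verification.

Let worker $1$ have the largest limit $M$, and let all other workers be honest with ability zero. For a given policy, let $R_q$ be its regret when worker $1$ is honest with ability $q$.

**Proposition 6.1.** *Let $\kappa>0$, and give worker $1$ the type $\{(0,0),(1,\kappa)\}$, so that $v^*(B)=M$. In every equilibrium and for every $q\in(0,1]$, the expected total quality $V$ satisfies*

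$$V\le qM+\frac{R_q}{\kappa q}.$$

*Proof.* Suppose she uses full effort independently with probability $q$ on each task. Her scores then have the law of an honest worker's of ability $q$, so she receives $M-R_q/q$ tasks in expectation. In units of $c_1$, she earns

$$(1-\kappa q)(M-R_q/q)\ge M-\kappa qM-R_q/q .$$

Her equilibrium payoff is at least this much, and at most $M-\kappa V$. □

Fix $\kappa>0$. If $R_q=o(M)$ for each fixed $q$, then $V=o(M)$. When limits are absent, every algorithm with sublinear regret on honest instances therefore has regret $(1-o(1))N$ on this strategic instance, however small $\kappa$ is. This includes any algorithm with the $O(\log B)$ guarantee given for B-KUBE in [18]. The proposition is a quantitative form of the observation in [8] that full effort is not dominant under such algorithms. It also shows that a policy with a nontrivial worst-case guarantee must withhold some work even from honest workers, as the ladder policy does.

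So far every answer has been verified. The optimal constant can be attained with far fewer verifications.

**Theorem 6.2.** *Suppose that the task master may verify at most $n$ answers, chosen after submission, where $2\le n\le N$. Along any sequence in which $\kappa$ is bounded away from one and $\kappa n/(K\log^2n)\to\infty$, there is a policy with $R\le(1+o(1))\rho(\kappa)N$ for every prior and every equilibrium.*

*Proof.* Assign tasks in blocks of size $w=\lceil N/n\rceil$. After a block is submitted, verify one uniformly random answer in it, and use that score for the block. Its conditional mean is the average quality in the block.

This defines a system of the kind in Section 2, with charges $wc_k$ and limits $\lfloor M_k/w\rfloor$. Its efforts are averages of $w$ original efforts, so the abilities and the bound $\kappa$ are unchanged. Rounding a feasible allocation down to whole blocks loses fewer than $Kw$ evaluations. Hence the largest number $N'$ of affordable blocks satisfies

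$$n/2-K\le N/w-K\le N'\le N/w\le n .$$

At most $n$ answers are verified, and $N'=\Theta(n)$, so Corollary 4.7(b) applies to the block system. In the original system,

$$R\le w(1+o(1))\rho(\kappa)N'+Kw .$$

Finally, $wN'\le N$ and $Kw\le2KN/n=o(\rho(\kappa)N)$. □

For fixed $K$ and $\kappa>0$, any number of verifications that tends to infinity suffices, however slowly it grows with the budget.

Some verification is necessary. Suppose that true labels are independent and uniform, that each worker sees a task at most once, and that the task master sees only the submitted labels. Give every worker the type $\{(0,0),(1,\kappa)\}$. If all other workers guess, the submitted labels are independent and uniform whatever effort the remaining worker chooses. Universal guessing is then an equilibrium with regret $N$. This is the familiar uninformative equilibrium of peer prediction; see [10].

## 7 CONCLUSION

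Monitoring and the prospect of further work can motivate workers who are paid a fixed charge, as was proposed for LCS. Doing so in the worst case requires a policy that deliberately withholds work. Under the conditions of Theorem 5.2, the unavoidable loss is asymptotically $\rho(\kappa)$ per affordable evaluation, and a random ladder of standards loses no more than this in any equilibrium.

The analysis relies on commitment, a known bound $\kappa$, and the absence of side payments. It also follows [18] in using additive value contributions and in assigning no value to unspent budget. Two questions remain open. One is the exact constant when a few large limits keep $N_0/N$ away from one. The other is the minimax regret when workers also choose their charges strategically, so that $\kappa$ is itself determined in equilibrium.

## REFERENCES

[1] Peter Auer, Nicolò Cesa-Bianchi, Yoav Freund, and Robert E. Schapire. 2002. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing* 32, 1.

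[2] Ahmed Ben Yahmed, Clément Calauzènes, and Vianney Perchet. 2024. Strategic multi-armed bandit problems under debt-free reporting. In *NeurIPS*.

[3] Dirk Bergemann and Karl H. Schlag. 2008. Pricing without priors. *Journal of the European Economic Association* 6, 2–3.

[4] Mark Braverman, Jieming Mao, Jon Schneider, and S. Matthew Weinberg. 2019. Multi-armed bandit problems with strategic arms. In *COLT*. arXiv:1706.09060.

[5] Gabriel Carroll. 2015. Robustness and linear contracts. *American Economic Review* 105, 2.

[6] Sylvain Chassang. 2013. Calibrated incentive contracts. *Econometrica* 81, 5.

[7] Natalie Collina, Varun Gupta, and Aaron Roth. 2024. Repeated contracting with multiple non-myopic agents: Policy regret and limited liability. arXiv:2402.17108.

[8] Seyed A. Esmaeili, Suho Shin, and Aleksandrs Slivkins. 2025. Robust performance incentivizing algorithms for multi-armed bandits with strategic agents. In *AAAI*. arXiv:2312.07929.

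[9] Zhe Feng, David C. Parkes, and Haifeng Xu. 2020. The intrinsic robustness of stochastic bandits to strategic manipulation. In *ICML*.

[10] Xi Alice Gao, James R. Wright, and Kevin Leyton-Brown. 2019. Incentivizing evaluation with peer prediction and limited access to ground truth. *Artificial Intelligence* 275.

[11] Arpita Ghosh and Patrick Hummel. 2013. Learning and incentives in user-generated content: Multi-armed bandits with endogenous arms. In *ITCS*.

[12] Chien-Ju Ho, Aleksandrs Slivkins, and Jennifer Wortman Vaughan. 2016. Adaptive contract design for crowdsourcing markets: Bandit algorithms for repeated principal-agent problems. *Journal of Artificial Intelligence Research* 55.

[13] Ming-Yang Kao, John H. Reif, and Stephen R. Tate. 1996. Searching in an unknown environment: An optimal randomized algorithm for the cow-path problem. *Information and Computation* 131, 1.

[14] Tosio Kato and J. B. McLeod. 1971. The functional-differential equation $y'(x)=ay(\lambda x)+by(x)$. *Bulletin of the American Mathematical Society* 77, 6.

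[15] Yang Liu and Yiling Chen. 2016. Learning to incentivize: Eliciting effort via output agreement. In *IJCAI*. arXiv:1604.04928.

[16] Roger B. Myerson. 1981. Optimal auction design. *Mathematics of Operations Research* 6, 1.

[17] Roy Radner. 1985. Repeated principal-agent games with discounting. *Econometrica* 53, 5.

[18] Anshuka Rangi and Massimo Franceschetti. 2018. Multi-armed bandit algorithms for crowdsourcing systems with online estimation of workers' ability. In *AAMAS*.

[19] Carl Shapiro and Joseph E. Stiglitz. 1984. Equilibrium unemployment as a worker discipline device. *American Economic Review* 74, 3.

[20] Long Tran-Thanh, Sebastian Stein, Alex Rogers, and Nicholas R. Jennings. 2014. Efficient crowdsourcing of unknown experts using bounded multi-armed bandits. *Artificial Intelligence* 214, 89–111.
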